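# Online Tracking with Kernels at the Optimal Cost per Unit of Drift

Claude

*Autonomous unpublished manuscript*

***Abstract*—The standard mistake bounds for tracking a moving kernel classifier charge each unit of movement in proportion to the norm of the target, whatever the kernel. We determine the true charge for every bounded kernel and instance domain, up to a universal constant. It is a truncated sum of square roots of kernel eigenvalues. For Gaussian and sufficiently smooth Sobolev kernels on bounded domains, it stays bounded as the norm of the target grows.**

**The upper bound keeps coefficient one on the soft margin loss of the target and does not involve the number of trials. A single algorithm attains it without knowing the norm, movement or loss of the target. The lower bound holds for each kernel separately, even for randomized learners and noise-free data.**

***Index Terms*—Large margin classifiers, log-concave distributions, lower bounds, mistake bounds, reproducing kernel Hilbert spaces, tracking.**

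## I. Introduction

Kivinen, Smola and Williamson [1] analyzed regularized gradient descent against a target that moves in a reproducing kernel Hilbert space (RKHS). Suppose that $k(x,x)\le X^2$. Suppose also that over $m$ trials the target has norm at most $B$, total movement $D_1$, total squared movement $D_2$, and soft margin loss at most $K$ at margin $\mu$. Their Theorem 3 bounds the number of mistakes by

$$\frac K\mu+O\Big(\sqrt{C_0K/\mu}+C_0\Big),\qquad C_0=\frac{X^2}{\mu^2}\Big(B^2+BD_1+B\sqrt{mD_2}\Big).\tag{1}$$

Their Theorem 2 is the corresponding bound for margin errors.

### A. Challenges for Tracking with Kernels

The bound (1) has three weaknesses. First, it contains $m$ and $D_2$. Second, the algorithm must be tuned using $K$, $B$, $D_1$ and $D_2$. Third, one unit of movement costs $X^2B/\mu^2$ mistakes for every kernel.

Remedies for the first two are known. The third matters because a smooth kernel needs a large norm to express an intricate decision boundary. We remove all three, replacing $C_0$ by

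$$C=\Gamma(B/\mu)+\kappa(B/\mu)\,D_1/\mu,\tag{2}$$

where $\Gamma$ and $\kappa$ are the spectral quantities defined in (3). We always have $C\le C_0$, and the ratio can be arbitrarily small. We also prove that there is no kernel for which $\kappa$ can be improved by more than a universal factor.

### B. Related Work

Bounds in terms of $D_1$ alone follow from projecting or shrinking the hypothesis [2]–[5], and the tuning can be automated [6], [7]. These methods lead at best to (1) with $C_0$ of order $X^2(B^2+BD_1)/\mu^2$. That order is optimal for the worst kernel. To our knowledge it is the best previous bound of this form.

The second-order Perceptron [8] and its drifting version by Moroshko and Crammer [9] do use the spectrum. Being based on least squares, however, they charge the target $g_t(x_t)^2$ on each mistake trial. This can be as large as $B^2X^2$ when the soft margin loss is zero.

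Dynamic regret has also been studied for losses with curvature: the logistic loss in dimension $d$ [10], exp-concave losses [11], and the squared loss in an RKHS [12]. Li *et al.* [11] obtain the optimal term $d^{1/3}m^{1/3}D_1^{2/3}$, up to logarithms, for fixed diameter and curvature. This equals $m$ at $m=\sqrt d\,D_1$, which anticipates the factor $\sqrt d$ in our Euclidean example. The soft margin loss has no such curvature, and the dependence on the diameter is the quantity we study.

Our construction borrows several ideas.

- Cutting-plane and centroid learners for a fixed halfspace are classical [13], [14], and Gaussian-weighted centroids appear in [15].
- Exponential weights with a Gaussian prior and linear losses reproduce gradient descent [16].
- Infimal convolution with a norm is the work function update of convex body chasing [17], and our matrix recursion is a damped form of the one in [9].
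- The aggregation over parameters follows [6].
- The quantity $\Gamma$ is a form of information gain [18]. The trace of the square root of a covariance occurs in Kalman tracking [19] and in AdaGrad [20].
- The lower bound uses the optimality condition for experimental designs [21].

The main new ingredient in the upper bound is a forgetting operation for log-concave distributions whose cost does not depend on the dimension.

### C. Outline of the Paper

Section II develops the algorithm. Section III states the upper and lower bounds, Section IV evaluates them for common kernels, and Section V discusses their limits. The proofs are in the appendices.

## II. Weighted Centroids in Hilbert Space

Let $\mathcal H$ be the RKHS of a kernel $k$ on a set $\mathcal X$. Write $k_x=k(x,\cdot)$ and assume $0<X^2:=\sup_xk(x,x)<\infty$. At trial $t$ the learner sees $x_t\in\mathcal X$, predicts $p_t\in\mathbb R$, and receives $y_t\in\{\pm1\}$. We put $z_t=y_tk_{x_t}$.

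### A. Spectral Quantities

For a finitely supported distribution $\nu$ on $\mathcal X$, let $\lambda_1(\nu)\ge\lambda_2(\nu)\ge\cdots$ be the eigenvalues of $\Sigma_\nu=\mathbf E_{x\sim\nu}[k_x\otimes k_x]$. Define

$$\Gamma(R)=\sup_\nu\sum_i\ln\big(1+R^2\lambda_i(\nu)\big),\qquad \kappa(R)=\sup_\nu\sum_i\min\Big\{\sqrt{\lambda_i(\nu)},\,R\lambda_i(\nu)\Big\}.\tag{3}$$

For $RX\ge1$ we have

$$\ln(1+R^2X^2)\le\Gamma(R)\le R\,\kappa(R),\qquad X\le\kappa(R)\le RX^2.\tag{4}$$

The lower bounds come from point masses. The upper bounds use $\ln(1+s^2)\le\min\{s,s^2\}$ and $\sum_i\lambda_i\le X^2$. Both functions are nondecreasing, with $\Gamma(2R)\le4\Gamma(R)$ and $\kappa(2R)\le2\kappa(R)$.

### B. The Basic Algorithm

The basic algorithm has parameters $\Lambda\ge X$ and $0<a\le\Lambda^2$, and an integer $N\ge1$. Set

$$\beta=1/N,\qquad q=1/(4\Lambda^2),\qquad\sigma_0=10^4.$$

Let $h(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-1/2$ for $s\ge1$.

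Let $W\subset\mathcal H$ be a finite-dimensional subspace containing the functions $k_{x_t}$ seen so far. Let $\gamma$ be the centered Gaussian distribution on $W$ with covariance $I/a$. For a convex Lipschitz function $F$ on $W$, define

$$Z(F)=\int e^{-F}d\gamma,\qquad dP_F=e^{-F}d\gamma/Z(F).$$

The state consists of a vector $\theta$, a convex function $V$, and a positive semidefinite operator $Q$, all initially zero. It represents the function $F(w)=V(w)-\langle\theta,w\rangle$.

Given $x_t$, let $u_t$ and $\sigma_t$ be the mean and standard deviation of $w(x_t)$ under $w\sim P_F$. The algorithm uses any numbers $\hat u_t,\hat\sigma_t$ with

$$|\hat u_t-u_t|\le\beta\sigma_t,\qquad\sigma_t\le\hat\sigma_t\le2\sigma_t.\tag{5}$$

It predicts $\hat u_t$ clipped to $[-1,1]$. If $y_t\hat u_t\ge1$, the state is unchanged. Otherwise it performs three steps.

1. **Update.** If $\hat\sigma_t\le\sigma_0$, make a *linear update*: add $\beta z_t$ to $\theta$. Otherwise make a *curved update*: add $\beta h(1-\langle z_t,\cdot\rangle)$ to $V$, and add $\beta z_t\otimes z_t$ to $Q$.

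2. **Forgetting.** This step is run only after every $N$th curved update. Let $w_0$ minimize $F(w)+a\|w\|^2/2$, and put $G(w)=F(w_0+w)-F(w_0)+a\langle w_0,w\rangle$. Apply the *smoothing*
$$G(w)\leftarrow\frac{\min_v\{G(v)+h(2\Lambda\|w-v\|)\}}{1+qa},\qquad Q\leftarrow\frac{Q(I+qQ)^{-1}}{1+qa}\tag{6}$$
once, and then repeat it while $\operatorname{tr}Q>\Lambda^2$. Finally set $V=G(\cdot-w_0)$ and $\theta=aw_0$.

3. **Projection.** Project $\theta$ onto the centered ball of radius $4\Lambda$.

The function $F$ depends only on the projection of $w$ onto the span of the past $z_t$. The choice of $W$ therefore does not affect the predictions, and the data enter only through kernel values.

### C. Removing the Parameters

The *combined algorithm* takes $X$ and margins $0\le\rho\le\mu$, where $\mu>0$. A trial with $y_tp_t\le\rho$ is a *margin error*. The algorithm runs in phases $n=1,2,4,\dots$, and phase $n$ lasts for $n$ margin errors.

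At the start of phase $n$, it creates a fresh basic algorithm for each $(i_1,i_2,i_3,i_4)\in\{0,\dots,n\}^4$ with $i_2\le i_1+i_3$, using

$$a=2^{i_2-2i_1}X^2,\qquad\Lambda=2^{i_3}X,\qquad N=\big\lceil\sqrt{n/2^{i_4}}\,\big\rceil.$$

The initial weight of this copy is proportional to $\prod_j(1+i_j)^{-2}$. The prediction $p_t$ is $\mu$ times the weighted average of the copies' predictions.

Nothing changes except on a margin error. On such a trial each copy receives $y_t$, and a copy that predicted $p$ has its weight multiplied by $\exp(-(1-y_tp)/\sqrt n)$.

### D. Cost of a Trial

With exact moments in (5), the algorithm is deterministic. The tolerance in (5) also permits sampling.

In phase $n$ each copy works in dimension at most $n+1$. By (9) and (10) below, each repetition of (6) lowers $\operatorname{tr}Q\le2\Lambda^2$ by at least $\Lambda^2/(8n)$. Hence $F(w)$ is the value of a convex program of size polynomial in $n$.

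The distribution $P_F$ is log-concave, and its negative log density has condition number $2^{O(n)}$. It can therefore be sampled approximately with polynomially many evaluations of $F$ [22], [23]. Medians of means then give (5) for all copies and trials with probability $1-\delta$, using $\mathrm{poly}(n,\ln(t/\delta))$ operations at trial $t$. This count assumes exact arithmetic and a convex programming subroutine; we do not analyze rounding errors. The upper bounds below hold on every run in which (5) holds.

## III. Mistake Bounds for Moving Targets

### A. Definitions

Fix examples $(x_1,y_1),\dots,(x_m,y_m)$. Let $\mathcal G(B,D_1)$ consist of the sequences $\mathbf g=(g_1,\dots,g_m)$ in $\mathcal H$ with

$$\|g_t\|\le B\ \text{ for all }t,\qquad\sum_{t<m}\|g_{t+1}-g_t\|\le D_1.$$

The soft margin losses of the target and the learner are

$$L_\mu[\mathbf g]=\sum_t\max\{0,\mu-y_tg_t(x_t)\},\qquad L_\rho[\mathbf p]=\sum_t\max\{0,\rho-y_tp_t\}.$$

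We write $M_\rho$ for the number of margin errors, so that $M_0$ counts mistakes. We assume $BX\ge\mu$, since otherwise no target reaches margin $\mu$ on any example.

### B. Preview

The analysis follows the potential $F(g_t)+\ln Z(F)$. Updates lower it when the learner does worse than the target. Movement raises it by at most the Lipschitz constant of $F$ per unit, so we must keep that constant of order $\kappa$.

Smoothing restores the Lipschitz constant, and when $\operatorname{tr}Q\le2\Lambda^2$ it raises $\ln Z$ by at most $2$, in any dimension. The spectrum enters when we count smoothings. If $\Lambda\ge\kappa$, a bounded number per forgetting step suffices on average, and the curved updates pay for them.

### C. Relative Loss Bounds

We begin with correctly tuned parameters.

*Proposition 1:* Suppose that $RX\ge1$, $\Gamma(R)\le aR^2$, $\kappa(R)\le\Lambda$ and $aR\le\Lambda$. For every example sequence of length $m$ and every $\mathbf g\in\mathcal G(R,D_1)$, the basic algorithm satisfies

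$$\sum_t(1-y_tp_t)\le L_1[\mathbf g]+\frac{7\sigma_0^2m}{N}+N(aR^2+7\Lambda D_1).$$

The combined algorithm needs no such tuning.

*Theorem 2:* There is a universal constant $c$ with the following property. For every example sequence, all $B\ge\mu/X$ and $D_1\ge0$, and every $\mathbf g\in\mathcal G(B,D_1)$, the combined algorithm satisfies

$$L_\rho[\mathbf p]+(\mu-\rho)M_\rho\le L_\mu[\mathbf g]+c\mu\sqrt{CM_\rho},$$

where $C$ is given by (2).

For $\rho=\mu$ this bounds the regret in soft margin loss by $c\mu\sqrt{Cm}$. For $\rho<\mu$ it bounds the margin errors independently of $m$. For $\rho=0$ the signs of the predictions do not depend on $\mu$, which gives our main upper bound.

*Theorem 3:* The combined algorithm with $\rho=0$, given only $X$, satisfies

$$M_0\le\frac{L_\mu[\mathbf g]}\mu+c\sqrt{\frac{C\,L_\mu[\mathbf g]}\mu}+c^2C,\qquad C=\Gamma\Big(\frac B\mu\Big)+\kappa\Big(\frac B\mu\Big)\frac{D_1}\mu,$$

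on every example sequence, simultaneously for all $\mu>0$, $B\ge\mu/X$, $D_1\ge0$ and $\mathbf g\in\mathcal G(B,D_1)$.

These three results are proved in Appendix A. By (4), $C\le X^2(B^2+BD_1)/\mu^2$, so Theorem 3 contains (1) and its later refinements up to the value of $c$. The algorithm uses nothing about $\mathcal X$ except $X$. If $k(x,x)$ is constant, we may therefore compute $\Gamma$ and $\kappa$ on the set of instances that actually occur.

### D. Lower Bound

Fix $k,\mathcal X,B,D_1,K$ and $\mu$. Call a finite example sequence *admissible* if $L_\mu[\mathbf g]\le K$ for some $\mathbf g\in\mathcal G(B,D_1)$. Let $M^*$ be the infimum, over randomized learners that know these parameters, of the worst expected number of mistakes on an admissible sequence.

*Theorem 4:* There is a universal $c'>0$ such that, for every bounded kernel and domain, all $K,D_1\ge0$, and $BX>\mu$,

$$M^*\ge c'\left(\frac K\mu+\frac{\Gamma(B/\mu)}{\ln(eBX/\mu)}+\kappa(B/\mu)\frac{D_1}\mu\right).$$

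The proof is in Appendix B. Theorems 3 and 4 match up to a universal factor unless the stationary term $\Gamma$ dominates. In particular, (4) gives

$$M^*=\Theta\left(\frac{K+\kappa(B/\mu)D_1}\mu\right)\qquad\text{whenever }D_1\ge B.$$

## IV. Applications

Write $R=B/\mu$. For fixed $X$, the earlier bounds have order $R^2$ in place of $\Gamma(R)$ and order $R$ in place of $\kappa(R)$.

*Corollary 5:* The quantities (3) take the following values. Asymptotic notation refers to $R\to\infty$ with the kernel and domain fixed.

| Kernel and domain | $\Gamma(R)$ | $\kappa(R)$ |
|---|---|---|
| Linear, unit ball of $\mathbb R^d$ | $d\ln(1+R^2/d)$ | $\min\{\sqrt d,R\}$ |
| Gaussian, bounded subset of $\mathbb R^d$ | $O(\ln^{d+1}R)$ | $\Theta(1)$ |
| Sobolev $H^s([0,1]^d)$, $s>d$ | $\Theta(R^{d/s})$ | $\Theta(1)$ |
| Sobolev, $s=d$ | $\Theta(R)$ | $\Theta(\ln R)$ |
| Sobolev, $d/2<s<d$ | $\Theta(R^{d/s})$ | $\Theta(R^{d/s-1})$ |

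The proof is in Appendix C. For a Gaussian kernel and a target with no loss, the mistake bound falls from $O(R^2+RD_1/\mu)$ to $O(\ln^{d+1}R+D_1/\mu)$. For Sobolev kernels, a cost per unit of movement that is independent of the norm is possible exactly when $s>d$.

## V. Discussion

We have determined the cost of target movement for each kernel and attained it without knowledge of the target.

A logarithmic gap remains in the stationary term. The logarithm cannot simply be deleted from Theorem 4: on a one-point domain with $K=D_1=0$, one mistake suffices, although $\Gamma(R)=\ln(1+R^2X^2)$.

The result concerns rates rather than practice. Our unoptimized proof gives $c=4\cdot10^9$, and a trial costs far more than a gradient step. The combined predictor is also an average of clipped functions, rather than an element of $\mathcal H$. We do not know whether a method as cheap as that of [1] can attain the same rate.

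## Appendix A: Proofs of Proposition 1 and Theorems 2 and 3

Linear images of log-concave distributions are log-concave. A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(Y\le0)\ge1/e$ and $\Pr(|Y|>s)\le e^{1-s}$ [22, Sec. 5]. The tail bound gives $\mathbf E|Y|^j\le e\,j!$. Consequently

$$\Pr(Y\le-1/6)\ge1/5,\qquad\mathbf Ee^{sY}\le1+2es^2\le e^{6s^2}\quad(|s|\le1/2).\tag{7}$$

Call a convex function $G$ *$Q$-smooth* if $G(w+v)+G(w-v)-2G(w)\le\langle v,Qv\rangle$ for all $w,v$. Such a function has a Lipschitz gradient, and its Hessian is at most $Q$ almost everywhere.

The following lemma bounds the cost of one smoothing.

*Lemma 6:* Let $G$ be convex, Lipschitz and $Q$-smooth, with $G\ge G(0)=0$ and $\operatorname{tr}Q\le2\Lambda^2$. Let $(G',Q')$ result from (6). Then $G'$ is convex, $2\Lambda$-Lipschitz and $Q'$-smooth, and

$$0\le G'\le G,\qquad\ln Z(G')\le\ln Z(G)+2.$$

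*Proof:* Let $U$ be any function satisfying the hypotheses on $G$. Integration by parts under $P_U$ gives $\mathbf E\Delta U=\mathbf E\langle\nabla U,aw+\nabla U\rangle$. Convexity gives $\langle\nabla U(w),w\rangle\ge U(w)$. Hence

$$a\,\mathbf E_{P_U}U+\mathbf E_{P_U}\|\nabla U\|^2\le\operatorname{tr}Q\le2\Lambda^2.\tag{8}$$

The function $h(2\Lambda\|\cdot\|)$ is the infimal convolution of $2\Lambda\|\cdot\|$ and $\|\cdot\|^2/(2q)$. Thus $G'=G_2/(1+qa)$, where

$$G_1(w)=\min_v\{G(v)+2\Lambda\|w-v\|\},\qquad G_2(w)=\min_v\Big\{G_1(v)+\frac{\|w-v\|^2}{2q}\Big\}.$$

Both functions are convex and $2\Lambda$-Lipschitz, and $0\le G_2\le G_1\le G$.

To check smoothness, take a minimizer $v$ at $w$. Using $v\pm r$ at the points $w\pm r$ shows that $G_1$ is $Q$-smooth. For $G_2$, use $v\pm Sr$ with $S=(I+qQ)^{-1}$. The second difference is then at most

$$\langle Sr,QSr\rangle+\|(I-S)r\|^2/q=\langle r,QSr\rangle.$$

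So $G'$ is $Q'$-smooth.

We bound the growth of $Z$ in three stages.

First, suppose $G_1(w)<G(w)$. A minimizer $v$ then differs from $w$, and $G_1(v)\le G(v)=G_1(w)-2\Lambda\|w-v\|$. By convexity, $\|\nabla G_1(w)\|\ge2\Lambda$. By (8) and Markov's inequality, this event has $P_{G_1}$-probability at most $1/2$. Therefore

$$Z(G)\ge Z(G_1)\,P_{G_1}(G_1=G)\ge Z(G_1)/2.$$

Second, the Lipschitz property gives $G_2\ge G_1-q(2\Lambda)^2/2=G_1-1/2$. So $Z(G_2)\le e^{1/2}Z(G_1)$.

Third, $G_2=G'+qaG'$. Jensen's inequality and (8) give

$$Z(G_2)/Z(G')=\mathbf E_{P_{G'}}e^{-qaG'}\ge e^{-2q\Lambda^2}=e^{-1/2}.$$

Altogether $Z(G')\le2eZ(G)\le e^2Z(G)$. ∎

In step 2 we have $\nabla F(w_0)=-aw_0$, so the function $G$ defined there satisfies $G\ge G(0)=0$. A forgetting step leaves $V$ $2\Lambda$-Lipschitz and $\operatorname{tr}Q\le\Lambda^2$. The next $N$ curved updates add at most $X$ and $X^2$ to these two quantities. By induction and Lemma 6, at all times

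$$V\text{ is convex, }Q\text{-smooth and }3\Lambda\text{-Lipschitz},\qquad\operatorname{tr}Q\le2\Lambda^2.\tag{9}$$

Next, $1-\frac1{(1+r)(1+s)}\ge\frac{r+s}2$ for $r,s\ge0$ with $r+s\le1$. Since $qa\le1/4$ and $qQ\preceq I/2$, each smoothing satisfies

$$Q-Q'\succeq\tfrac q2(Q^2+aQ).\tag{10}$$

*Lemma 7:* Assume the hypotheses of Proposition 1, and let $T$ be $\beta$ times the number of curved updates. Then there are at most $33T$ smoothings, and the final $Q$ satisfies $\ln\det(I+Q/a)\le aR^2+T$.

*Proof:* We may assume $T>0$. Let $\nu$ be the empirical distribution of the instances in curved updates. Let $(e_i)$ be an orthonormal eigenbasis of $\Sigma_\nu$ in $W$, with eigenvalues $\lambda_i$. The increments of $Q$ sum to $T\Sigma_\nu$, so the final $Q$ is at most $T\Sigma_\nu$. Since $\ln(1+rs)\le\max\{1,r\}\ln(1+s)$,

$$\ln\det(I+Q/a)\le\max\{1,T/(aR^2)\}\,\Gamma(R)\le aR^2+T.$$

At most $T$ smoothings are the first of their forgetting step. Let the others start from $Q_1,\dots,Q_J$, each of trace greater than $\Lambda^2$, and assume $J\ge1$. Since the final $Q$ is positive semidefinite, (10) gives

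$$\frac q2\sum_j(Q_j^2+aQ_j)\preceq T\Sigma_\nu.$$

Put $d_i=J^{-1}\sum_j\langle e_i,Q_je_i\rangle$ and $s=8\Lambda^2T/J$. Using $\langle e_i,Q_j^2e_i\rangle\ge\langle e_i,Q_je_i\rangle^2$ and Jensen's inequality, we get

$$d_i^2+ad_i\le s\lambda_i.$$

If $R^2\lambda_i\ge1$, use $d_i\le\sqrt{s\lambda_i}$. These terms sum to at most $\sqrt s\,\kappa(R)\le\sqrt s\,\Lambda$. Otherwise use

$$d_i\le\frac{s\lambda_i}a\le\frac{3s}{2aR^2}\ln(1+R^2\lambda_i).$$

These terms sum to at most $3s/2$. Thus $\Lambda^2<\sum_id_i\le\sqrt s\,\Lambda+3s/2$. This forces $s>\Lambda^2/4$, that is, $J<32T$. ∎

*Proof of Proposition 1:* Put $b_t=1-y_tp_t\in[0,2]$ and $\ell_t=\max\{0,1-y_tg_t(x_t)\}$. If $N<2\sigma_0$, the claim follows from $b_t\le2$. So assume $\beta\sigma_0\le1/2$.

Take $W$ to be the span of all the $k_{x_t}$. Projecting each $g_t$ onto $W$ preserves its loss and membership in $\mathcal G(R,D_1)$, so assume $g_t\in W$. Define

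$$\Phi=F(g)+\ln Z(F),$$

where $g$ is the current target. Initially $\Phi=0$, and adding a constant to $F$ does not change $\Phi$. We bound each kind of change in turn.

*No update.* Here $b_t=0$, so the change is $0\le\beta(\ell_t-b_t)$.

*Linear update.* Here $\sigma_t\le\sigma_0$ and $b_t\le1-y_t\hat u_t$. By (7) and (5), the change is

$$-\beta\langle z_t,g_t\rangle+\ln\mathbf E_{P_F}e^{\beta\langle z_t,w\rangle}\le\beta y_t\big(u_t-g_t(x_t)\big)+6\beta^2\sigma_t^2\le\beta(\ell_t-b_t)+7\beta^2\sigma_0^2.$$

*Curved update.* Here $\sigma_t>\sigma_0/2$. The term $F(g_t)$ grows by at most $\beta\ell_t$. By (7), with $P_F$-probability at least $1/5$,

$$\langle z_t,w\rangle\le y_tu_t-\sigma_t/6\le1+\beta\sigma_t-\sigma_t/6\le1-\sigma_t/7.$$

On that event $h(1-\langle z_t,w\rangle)\ge700$. Since $700\beta\le1$, the update multiplies $Z$ by at most $1-(1-e^{-700\beta})/5\le1-70\beta$. The change in $\Phi$ is therefore at most $\beta(\ell_t-b_t)-68\beta$.

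*Forgetting.* Before and after this step, $F$ equals $G(\cdot-w_0)-a\langle w_0,\cdot\rangle$ up to a constant, for the respective $G$. Completing the square gives

$$\Phi=G(g_t-w_0)+\ln Z(G)-a\langle w_0,g_t\rangle+a\|w_0\|^2/2.$$

By Lemmas 6 and 7, all forgetting steps together add at most $66T$.

*Projection.* Move $\theta$ inward at unit speed along its direction $e=\theta/\|\theta\|$, until its norm is $4\Lambda$. The derivative of $\Phi$ is $\langle e,g_t-\bar w\rangle$, where $\bar w$ is the current mean of $P_F$. Integration by parts gives $a\bar w=\theta-\mathbf E_{P_F}\nabla V$. By (9), $\langle e,\bar w\rangle\ge\Lambda/a\ge R$ throughout the motion. So $\Phi$ does not increase.

*Movement of the target.* Between trials $F$ is $7\Lambda$-Lipschitz. Movement therefore adds at most $7\Lambda D_1$ in total.

Summing these changes, the final potential satisfies

$$\Phi\le\beta\sum_t(\ell_t-b_t)+7\beta^2\sigma_0^2m-2T+7\Lambda D_1.\tag{11}$$

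For a lower bound, put $U=F+a\|\cdot\|^2/2$ and $g=g_m$. By smoothness,

$$U(g+v)\le U(g)+\langle\nabla U(g),v\rangle+\tfrac12\langle v,(aI+Q)v\rangle.$$

Integrate $e^{-U(g+v)}$ over $v$. By symmetry, the linear term can only increase the resulting Gaussian integral. With Lemma 7 this gives

$$\Phi\ge-\tfrac a2\|g\|^2-\tfrac12\ln\det(I+Q/a)\ge-aR^2-T/2.$$

Comparing with (11) and dividing by $\beta$ proves the claim. ∎

*Proof of Theorem 2:* Dividing predictions, targets and margins by $\mu$, we may assume $\mu=1$. By (4), $C\ge\ln2$.

Let $i_1=\lceil\log_2(BX)\rceil$ and $R=2^{i_1}/X$, so that $B\le R\le2B$. Let $i_2,i_3,i_4$ be the least nonnegative integers with

$$2^{i_2}\ge\Gamma(R),\qquad2^{i_3}X\ge\kappa(R),\qquad2^{i_4}\ge C.$$

By (4), $i_2\le i_1+i_3$ and $i_3\le i_1\le1+C$. Also $i_4\le1+C$, so every index is at most $5C$. The corresponding parameters satisfy the hypotheses of Proposition 1, and

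$$aR^2+7\Lambda D_1\le8\Gamma(B)+28\kappa(B)D_1\le28C.$$

Consider the margin errors of phase $n$, which may be unfinished. We claim that, summing over these trials,

$$\sum(1-y_tp_t)\le\sum\ell_t+10^9\sqrt{nC}.\tag{12}$$

If $n<5C$, the left side is at most $2n\le5\sqrt{nC}$.

Otherwise the copy above is present, and $\sqrt{n/(2C)}\le N\le2\sqrt{n/C}$. Passing to a subsequence does not increase the movement of $\mathbf g$. By Proposition 1, the loss of this copy is at most

$$\sum\ell_t+(7\sqrt2\,\sigma_0^2+56)\sqrt{nC}.$$

Over at most $n$ trials with losses in $[0,2]$, exponential weighting at rate $\eta$ has regret at most $\eta^{-1}\ln(1/\pi)+\eta n/2$ to a copy of initial weight $\pi$ [24, Ch. 2]. Here $\eta=1/\sqrt n$ and $\ln(1/\pi)\le2+8\ln(1+5C)$, so this regret is at most $21\sqrt{nC}$. This proves (12).

Every phase that contains a margin error has $n\le M_\rho$. Hence $\sum\sqrt n\le4\sqrt{M_\rho}$ over these phases. The left sides of (12) sum to $L_\rho[\mathbf p]+(1-\rho)M_\rho$, and the theorem follows with $c=4\cdot10^9$. ∎

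*Proof of Theorem 3:* With $\rho=0$, the mistakes are the same for every $\mu$. Put $L=L_\mu[\mathbf g]/\mu$. Theorem 2 gives $M_0\le L+c\sqrt{CM_0}$, whence $\sqrt{M_0}\le\sqrt L+c\sqrt C$. Substituting the second inequality into the first proves the claim. ∎

## Appendix B: Proof of Theorem 4

Rescale so that $\mu=1$, and write $R=B$. With independent uniform labels, every learner errs on at least half the trials in expectation. The target $0$ therefore gives $M^*\ge\lfloor K\rfloor/2$.

Next choose $x$ with $\|k_x\|\ge\max\{X/2,1/R\}$ and present it $1+\lfloor XD_1/4\rfloor$ times. The targets $g_t=y_tk_x/\|k_x\|^2$ make every labeling admissible. Thus

$$M^*\ge\max\{1/2,\ K/4,\ XD_1/8\}.\tag{13}$$

For the spectral terms we construct targets that fit most of a random labeling. The next lemma disposes of the exceptional trials.

*Lemma 8:* Let $x_1,\dots,x_m$ be random instances, and let the labels be independent uniform signs, independent of the instances. Let $g_1,\dots,g_m$ be functions of all these data. Call trial $t$ *bad* if $\|g_t\|>R$ or $y_tg_t(x_t)<1$. Suppose that each trial is bad with probability at most $1/100$, and that $\mathbf E\sum_t\|g_{t+1}-g_t\|\le D_1/4$. Then $M^*\ge(m+1)/100$.

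*Proof:* By (13) we may assume $m\ge5$. Suppose some learner makes at most $m/50$ expected mistakes on every admissible sequence. We may assume that it predicts signs.

By Markov's inequality, with probability at least $1/2$ there are at most $m/25$ bad trials and the movement is at most $D_1$. Deleting the bad trials then leaves an admissible sequence. On that sequence the learner makes at most $m/25$ mistakes with conditional probability at least $1/2$. We can therefore fix the instances and the learner's random choices so that all this happens for at least $2^m/4$ labelings.

For each such labeling, mark every trial as correctly predicted, wrongly predicted, bad with label $+1$, or bad with label $-1$. Simulating the learner recovers the labeling from the marks. At most $2m/25$ marks are of the last three kinds. Hence

$$\frac{2^m}4\le\sum_{j\le2m/25}\binom mj3^j\le32^{2m/25}\Big(1+\frac3{32}\Big)^m\le\Big(\frac32\Big)^m.$$

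This is false for $m\ge5$, so $M^*\ge m/50\ge(m+1)/100$. ∎

Set $\epsilon=1/2400$. For a distribution $\nu$ on a fixed finite set, we work in the span of that set's kernel functions. Let $(e_i)$ be an orthonormal eigenbasis of $\Sigma_\nu$ there, and put $s_i=(\lambda_i+R^{-2})^{1/2}$. Then

$$\max\{\sqrt{\lambda_i},1/R\}\le s_i\le\sqrt2X,\qquad\mathbf E_\nu[e_i(x)e_j(x)]=\lambda_i\delta_{ij}.$$

*The movement term.* If $\kappa(R)<9X/\epsilon$, then (13) suffices. Assume otherwise.

Take a finite set carrying a distribution that attains at least half of the supremum $\kappa(R)$. Among distributions on this set, let $\nu$ maximize $\operatorname{tr}(\Sigma_\nu+R^{-2}I)^{1/2}=\sum_is_i$. The partial derivative with respect to $\nu(x)$ is $\frac12\sum_ie_i(x)^2/s_i$, and at the maximum it is constant on the support of $\nu$. Averaging over $\nu$ identifies the constant:

$$\sum_i\frac{e_i(x)^2}{s_i}=\tau:=\sum_i\frac{\lambda_i}{s_i}\qquad(x\in\operatorname{supp}\nu).\tag{14}$$

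For every distribution we have

$$\frac{\lambda_i}{s_i}\ge s_i-\frac1R=\frac{\lambda_i}{s_i+1/R}\ge\frac13\min\{\sqrt{\lambda_i},R\lambda_i\}.$$

The maximality of $\nu$ therefore gives $\tau\ge\kappa(R)/6$.

We give each eigendirection its own time scale $n_i=\epsilon\tau/s_i\ge1$, and put $\omega_i(j)=\max\{0,1-|j|/n_i\}$ for $j\in\mathbb Z$. Then

$$\sum_j\omega_i(j)^2\le3n_i,\qquad\sum_j\big(\omega_i(j+1)-\omega_i(j)\big)^2\le2/n_i.$$

Draw $m=\lfloor\tau D_1/556\rfloor$ instances independently from $\nu$, with independent uniform labels, and define

$$g_t=\frac2\tau\sum_{r=1}^my_r\sum_i\frac{\omega_i(t-r)\,e_i(x_r)}{s_i}\,e_i.$$

By (14), $y_tg_t(x_t)=2+\xi_t$, where $\xi_t$ collects the terms with $r\ne t$. Cross terms vanish in expectation, so

$$\mathbf E\|g_t\|^2\le\frac4{\tau^2}\sum_i\frac{3n_i\lambda_i}{s_i^2}=\frac{12\epsilon}\tau\sum_i\frac{\lambda_i}{s_i^3}\le12\epsilon R^2,$$

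$$\mathbf E\xi_t^2\le\frac4{\tau^2}\sum_i\frac{3n_i\lambda_i^2}{s_i^2}=\frac{12\epsilon}\tau\sum_i\frac{\lambda_i^2}{s_i^3}\le12\epsilon,$$

$$\mathbf E\|g_{t+1}-g_t\|^2\le\frac4{\tau^2}\sum_i\frac{2\lambda_i}{n_is_i^2}=\frac8{\epsilon\tau^2}\le\Big(\frac{139}\tau\Big)^2.$$

Each trial is thus bad with probability at most $24\epsilon=1/100$, and the expected movement is at most $D_1/4$. Lemma 8 gives

$$M^*\ge\frac{\tau D_1}{55600}\ge\frac{\kappa(R)D_1}{333600}.$$

*The stationary term.* Take a finite set carrying a distribution that attains at least half of $\Gamma(R)$. Let $\nu$ maximize $\ln\det(I+R^2\Sigma_\nu)$ on this set. As before,

$$\sum_i\frac{e_i(x)^2}{s_i^2}=\tau':=\sum_i\frac{\lambda_i}{s_i^2}\qquad(x\in\operatorname{supp}\nu).$$

For $0\le u\le R^2X^2$ we have $\ln(1+u)\le2\ln(eRX)\,u/(1+u)$. Hence $\tau'\ge\Gamma(R)/(4\ln(eRX))$.

Draw $m=\lfloor3\epsilon\tau'\rfloor$ examples as above, and use the constant target

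$$g=\frac2{\tau'}\sum_{r=1}^my_r\sum_i\frac{e_i(x_r)}{s_i^2}\,e_i.$$

Again $y_tg(x_t)=2+\xi_t$. The same calculation gives

$$\mathbf E\|g\|^2\le4mR^2/\tau'\le12\epsilon R^2,\qquad\mathbf E\xi_t^2\le4m/\tau'\le12\epsilon.$$

Lemma 8 yields $M^*\ge3\epsilon\tau'/100$. Averaging the bounds obtained for the three terms proves the theorem. ∎

## Appendix C: Proof of Corollary 5

*Linear kernel.* There are at most $d$ nonzero eigenvalues, with sum at most $1$. The summands in (3) are concave and increasing, so both sums are largest at $\lambda_i=1/d$. The uniform distribution on an orthonormal basis attains this.

*Gaussian kernel.* After rescaling the domain,

$$k(x,x')=e^{-|x|^2/2}e^{-|x'|^2/2}\sum_{p\ge0}\frac{\langle x,x'\rangle^p}{p!}.$$

The terms with $p<P$ form a kernel of rank at most $P^d$. The remaining terms form a positive semidefinite kernel whose diagonal is $O(e^{-P})$ on a bounded set. Thus $\lambda_i(\nu)=O(\exp(-i^{1/d}))$ uniformly in $\nu$. Summation gives the upper bounds, and (4) gives $\kappa(R)\ge1$.

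*Sobolev kernels.* For $s>d/2$, the approximation numbers of the embedding of $H^s([0,1]^d)$ are $O(j^{1/2-s/d})$ in the supremum norm and $\Theta(j^{-s/d})$ in $L_2$ [25, Sec. 3.3].

By the first fact, some subspace of dimension at most $j$ lies within $O(j^{1/2-s/d})$ of every $k_x$. Hence, uniformly in $\nu$,

$$j\lambda_{2j}(\nu)\le\sum_{i>j}\lambda_i(\nu)=O(j^{1-2s/d}),$$

which gives $\lambda_i(\nu)=O(i^{-2s/d})$.

By the second fact, the uniform distribution has eigenvalues $\Theta(i^{-2s/d})$. Its covariance operator is a norm limit of finitely supported ones, because $x\mapsto k_x$ is uniformly continuous. Both suprema in (3) therefore have the order obtained by substituting $\lambda_i=i^{-2s/d}$. Splitting the sums at $i=R^{d/s}$ gives the table. ∎
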